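# Very Good Balls of Strings Need Almost Linearly Many Edit Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Becerra-Bonache, de la Higuera, Janodet and Tantini showed that a ball of strings whose radius is at most the length $n$ of its centre, called a very good ball, can be learned from $O(n)$ correction queries over a fixed alphabet. With at least three letters and an irrational substitution weight below 1, they lowered this number to $O(\log n)$. We show how far these results can be pushed. For the standard edit distance, over every fixed alphabet of at least two letters, very good balls require $n^{1-o(1)}$ queries in the worst case, the Oracle being free to choose among the closest corrections. More generally, radius $r$ requires $\min(n,r)^{1-o(1)}$ queries, and $O(\min(n,r\log n))$ suffice when $n$ and $r$ are given. The $n^{1-o(1)}$ bound also holds for every fixed rational substitution weight in $(0,1)$. It holds for the irrational ones too, if corrections may exceed the minimum distance by a fixed positive amount, however small. The proofs rest on a family of $2^{n^{1-o(1)}}$ centres such that every query has a single short subsequence supporting an optimal alignment with each of them.

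**Keywords:** grammatical inference, correction queries, edit distance, balls of strings, lower bounds

## 1. Introduction

Can a teacher correct all your mistakes and still teach you almost nothing? Suppose that you hand in a text and always get back a nearest acceptable one. You may submit anything, even a million random letters, and each answer may fill a page. It would seem that a few well-chosen texts must reveal what the teacher has in mind.

Becerra-Bonache et al. (2008) studied this game when the acceptable texts form a *ball of strings* $B_r(o)$, the set of strings at edit distance at most $r$ from a centre $o$. A Learner (he) submits a string. An Oracle (she) either accepts it or returns a closest string of the ball, breaking ties as she pleases. Write $n=|o|$ and let $\Sigma$ be the alphabet. Two of their results concern us:

- Every ball can be identified with $O(|\Sigma|+n+r)$ queries. This is linear in $n$ for the *very good* balls, those with $r\le n$ (their Proposition 16 and Theorem 18).
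- If $|\Sigma|\ge3$ and substitutions have an irrational weight $0<\rho<1$, then $O(\log n)$ queries suffice for the very good balls (their Theorem 24).

These bounds are exponentially far apart. Their paper gives no lower bound on the number of corrections needed for balls, and leaves other weights to further research.

Our first goal is to show that the linear bound has the right exponent. Over every fixed alphabet with at least two letters, learning the balls with $r=n$ takes

$$n\cdot 2^{-O((\log n)^{2/3})}=n^{1-o(1)}$$

queries in the worst case. The Learner may be randomized, may know $n$ and $r$, and may use unlimited time and arbitrarily long queries.

Our second goal is to find what the logarithmic bound depends on. For a fixed weight $0<\rho<1$, we prove that it needs both the irrationality of $\rho$ and the exactness of the Oracle. If $\rho$ is rational, or if the Oracle is allowed a fixed additive error, the almost linear lower bound applies again.

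Section 2 explains the difficulty and discusses earlier work. Definitions are in Section 3. In Section 4, we build the hard centres and study them (4.1), then prove their key property (4.2). Section 5 treats the standard distance, with the lower bound (5.1) and a nearly matching algorithm (5.2). Weighted distances and imprecise Oracles are the subject of Section 6, and Section 7 lists open questions.

## 2. Motivations and Related Work

Three questions lead to the construction.

### 2.1 Why is Counting not Enough?

Suppose that the Oracle returned only the distance from the query to the centre. An answer would carry $O(\log n)$ bits, so $\Omega(n/\log n)$ queries would be needed. Hu et al. (2023) give this bound, together with an adaptive algorithm using $n+2$ distance queries on binary strings. Hu et al. (2026) show that $2n+2$ non-adaptive ones suffice.

A correction determines that distance, but it is also a string of up to $n+r$ letters. One answer has room for the whole centre, so counting alone gives nothing. The logarithmic algorithm shows that this room can really be used.

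Oracles that return a nearest point have also been studied for arbitrary finite subsets of the hypercube, the sphere and normed spaces (Prabhu and Woodruff, 2024; Black and So, 2026). The lower bounds of Black and So hide one point of the target behind others, which does not directly apply when the whole target is determined by its centre. We know of no published nonconstant lower bound for learning very good balls from corrections.

### 2.2 How can an Oracle Say Little?

Take a long query $v$. An optimal alignment with the centre uses at most $n$ letters of $v$, and the others are insertions. The Oracle can build a correction by discarding unused letters. If a single short subsequence of $v$ contains the useful letters for *all* the candidate centres, she can keep that subsequence and reveal little beyond a distance.

This recalls the congruence of Simon (1975). By the small-subword theorem of Karandikar and Schnoebelen (2019), every string over a fixed alphabet has a subsequence of length $O(n^{|\Sigma|})$ with the same subsequences of length at most $n$. From this line of work we borrow the idea of cutting a string greedily according to the letters it contains (see also Hébrard, 1991).

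However, the strings of a very good ball have length at most $2n$, and no such bound holds for all centres at once. Consider $v=(0^k1)^k$. For $0\le i<k$, embedding the centre $1^i0^k1^{k-i}$ in $v$ requires all the 1's and the whole $(i+1)$-th run of 0's. Together, these centres of length $2k$ need all $k^2+k$ letters of $v$.

### 2.3 Which Centres Should we Use?

Informally, the long runs of a query $0^My0^M$ serve to carry the pattern $y$ to the place in the centre where it fits best. The Oracle has to keep as many 0's as this trip requires. We therefore want centres in which every pattern finds, close to any position, a place where it fits as well as it could anywhere. Such centres must be very repetitive, and the difficulty is to make them nevertheless carry almost $n$ bits.

## 3. Definitions

We fix an alphabet $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$. The empty string is $\lambda$. We write $x\preceq y$ if $x$ is a subsequence of $y$. A *factor* is a contiguous, possibly empty, subsequence. We write $|x|_a$ for the number of occurrences of the letter $a$ in $x$, and $|x|_S=\sum_{a\in S}|x|_a$. Logarithms are in base 2. Hidden constants may depend on $\sigma$, and in Section 6 also on $\rho$ and $\varepsilon$.

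### 3.1 Edit Distance

Insertions and deletions have weight 1, and substitutions have weight $\rho$, where $0<\rho\le1$. The distance $d(x,y)$ is the least weight of a derivation from $x$ to $y$. The *standard* distance is the case $\rho=1$.

Equivalently (Wagner and Fischer, 1974), $d(x,y)$ is the least weight of an *alignment*, that is, an order-preserving pairing of some positions of $x$ with positions of $y$. Unpaired letters of $x$ are deleted, unpaired letters of $y$ are inserted, and a pair of different letters is a substitution. Letters paired with equal letters are *matched*. Note that $\bigl||x|-|y|\bigr|\le d(x,y)\le\max(|x|,|y|)$.

It is convenient to make insertions free.

**Definition 1 (Excess)** *The excess of $x$ on $y$ is $c(x,y)=d(x,y)+|x|-|y|$. It is the minimum, over all alignments, of $\rho$ times the number of substitutions plus twice the number of deletions.*

**Proposition 2**

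1. *If $x=x_1\cdots x_k$ and $y=y_1\cdots y_k$, then $c(x,y)\le\sum_i c(x_i,y_i)$. Given either factorization, the other can be chosen so that equality holds.*
2. *If $x'\preceq x$ and $y\preceq y'$, then $0\le c(x',y')\le c(x,y)\le2|x|$. Replacing one letter of $x$ changes $c(x,y)$ by at most $\rho$.*
3. *If all the letters of $y$ are in $S$, then $c(x,y)\ge\rho(|x|-|x|_S)$. If $S\neq\emptyset$ and $y$ has $|x|$ disjoint factors that each contain every letter of $S$, then $c(x,y)\le\rho(|x|-|x|_S)$.*

**Proof** For 1, concatenate alignments, or cut an optimal one. Item 2 follows from the definition and the triangle inequality. For the first part of 3, every letter of $x$ outside $S$ is substituted or deleted. For the second part, pair the $i$-th letter of $x$ with a letter of the $i$-th factor, choosing an equal one whenever it is in $S$. ∎

### 3.2 Balls and Queries

For $r\in\mathbb N$, let $B_r(o)=\{w\in\Sigma^*:d(o,w)\le r\}$.

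**Definition 3 (Corrections)** *Let $\varepsilon\ge0$. An $\varepsilon$-correction of $v\notin B_r(o)$ is a string $w\in B_r(o)$ such that $d(w,v)\le d(w',v)+\varepsilon$ for all $w'\in B_r(o)$. An $\varepsilon$-Oracle answers YES to the strings of the ball, and answers any other string with an $\varepsilon$-correction of her choice.*

The Oracle of Becerra-Bonache et al. is the *exact* one, with $\varepsilon=0$. Every string of the ball is at distance at least $d(o,v)-r$ from $v$. Hence $w$ is an $\varepsilon$-correction as soon as

$$d(o,w)\le r\qquad\text{and}\qquad d(w,v)\le d(o,v)-r+\varepsilon. \tag{1}$$

Let $Q_{\rho,\varepsilon}(n,r)$ be the least worst-case number of queries with which a randomized Learner, given $n$ and $r$, finds the centre with probability at least $1/2$. He must do so for every target $B_r(o)$ with $|o|=n$ and every $\varepsilon$-Oracle. We use the usual decision tree bound in the following form.

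**Lemma 4** *Consider $2^m$ centres of length $n$, and let $\beta\ge2$. Suppose that for every query, some set of at most $\beta$ answers contains a legal answer for each of the corresponding balls of radius $r$. Then $Q_{\rho,\varepsilon}(n,r)\ge(m-1)/\log\beta$.*

**Proof** For each query and each centre, fix a legal answer in that set. Once his random choices are fixed, a Learner asking at most $Q$ queries has at most $\beta^Q$ possible outputs. His probability of success on a uniformly drawn centre is thus at most $\beta^Q/2^m$. ∎

## 4. Building Centres that are Easy to Hide

This section holds for every $0<\rho\le1$, and the centres do not depend on $\rho$.

### 4.1 Technicalities

We first define a few blocks, then a skeleton that says how to concatenate them. We show that in the resulting strings, every pattern finds an optimal place nearby. Finally, we use this to recognize superfluous letters in a query.

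#### 4.1.1 Gains and Blocks

Let $\tau=2^\sigma-1$. For $0\le t\le\tau$, let $S_t$ be the subset of $\Sigma$ with $\sum_{a\in S_t}2^a=t$. A string has *rank* $t$ if its set of letters is $S_t$. The rank of a factor never exceeds that of the string.

Let $\kappa_t(y)$ be the largest number of disjoint factors of $y$ of rank greater than $t$. Thus $\kappa_0(y)=|y|$ and $\kappa_\tau(y)=0$.

**Definition 5 (Gain and Reduction)** *For $1\le t\le\tau$, the $t$-gain of $x$ on $y$ is*

$$g_t(x,y)=\rho\,(|x|-|x|_{S_t})-c(x,y).$$

*We say that $x$ $t$-reduces to $x'$ if $x'$ is obtained by choosing some occurrences in $x$ of letters of $S_t$, and deleting each of them or replacing it by a letter outside $S_t$.*

The gain compares $y$ with an unlimited supply of the letters of $S_t$. We have $g_t(\lambda,y)=0$, and Proposition 2(1) holds for gains with the inequality reversed. Moreover,

$$\text{if $x$ $t$-reduces to $x'$, then } g_t(x',y)\ge g_t(x,y)\text{ for all }y. \tag{2}$$

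Indeed, a deletion leaves the first term of the gain unchanged and does not increase the excess. A replacement adds $\rho$ to the first term and at most $\rho$ to the excess.

**Lemma 6** *There are nonempty strings $H_1,\dots,H_\tau,H'_\tau$, called blocks, such that:*

1. *$H_\tau$ and $H'_\tau$ are different and have the same length;*
2. *for $1\le t<\tau$, each of $H_{t+1},\dots,H_\tau,H'_\tau$ $t$-reduces to $H_t$;*
3. *$|H|_{S_s}\le|H|_{S_t}$ for every block $H$ and all $0\le s\le t\le\tau$.*

**Proof** Start with $H_\tau=0$ and $H'_\tau=1$. For $t=\tau-1,\dots,1$, proceed as follows. Concatenate the blocks defined so far, erase the letters of $S_t$, and call the result $H_t$. Then pick $a\in S_t$, put $\ell=|H_t|$, and replace each earlier block $H$ by $a^\ell Ha^\ell$.

The string $a^\ell Ha^\ell$ $t$-reduces to $H_t$. Indeed, erasing the letters of $S_t$ from $H$ gives a factor of $H_t$. The two runs of $a$'s can be turned into the missing prefix and suffix, and the spare $a$'s deleted. The reductions between earlier blocks survive, since all these blocks receive the same context. This gives 1 and 2.

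Now let $\ell$ be the largest length of a block. Append to all the blocks one and the same string containing $2^a\ell$ copies of each letter $a$. Properties 1 and 2 are preserved. The appended string has $t\ell$ letters in $S_t$, so for $s<t$ every resulting block satisfies $|H|_{S_s}\le\ell+s\ell\le t\ell\le|H|_{S_t}$. ∎

With two letters, for instance, the shorter blocks $H_1=H_3=11$ and $H_2=H'_3=01$ also have these properties. From now on, $b$ denotes the largest length of a block. It depends only on $\sigma$.

#### 4.1.2 A Skeleton that Shrinks

**Definition 7 (Shrinking)** *For a real $J>0$, we write $z\Rightarrow_J z'$ if, whenever fewer than $J$ positions of $z$ are marked, $z'$ can be obtained from $z$ by deleting unmarked positions only.*

For instance, $abab\Rightarrow_2ab$, but this fails for $J=3$, since the two middle letters may be marked. The relation $\Rightarrow_J$ is transitive, is compatible with concatenation, and remains true when $J$ decreases.

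We now consider words over the set of *types* $\{1,\dots,\tau\}$. Let $h\ge\tau$ be an integer and $R=2^h$. Define two morphisms by

$$\psi(t)=t^{\,2R(\tau-t+1)}\,(t-1)^{2R}\cdots1^{2R},\qquad \varphi(t)=\psi^h(t)\,\psi^h(\tau-1),$$

where an exponent on a type denotes repetition. Put

$$\Lambda=2(2\tau R)^h,\qquad T=R^{h-\tau+1}.$$

Each $\varphi(t)$ has length $\Lambda$, begins with $t$, and contains all the types below $\tau$. It contains $\tau$ only if $t=\tau$.

**Lemma 8** *For all types $s\le t$ and all $i\ge0$, we have $\psi^i(ts)\Rightarrow_J\psi^i(t)$ with $J=R^{i-s+1}$.*

**Proof** We use induction on $i$. If $i=0$, then $J\le1$ and nothing is marked.

Assume the result for $i$, and let $J=R^{i-s+1}$. Write $\psi(t)=p\,s^kq$ and $\psi(s)=s^{k'}q$, where $q=(s-1)^{2R}\cdots1^{2R}$ and $k\ge2R$. Then

$$\psi^{i+1}(ts)=\psi^i(p\,s^k\,q\,s^{k'}q).$$

For each type $s'<s$, the induction hypothesis gives $\psi^i(ss')\Rightarrow_{RJ}\psi^i(s)$. So we can remove the letters of the first $q$ from left to right.

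Next, for $\ell\ge2R$, we have $\psi^i(s^\ell)\Rightarrow_{RJ}\psi^i(s^{\ell-1})$. Indeed, among $R$ disjoint copies of $\psi^i(ss)$, one has fewer than $J$ marks, and the induction hypothesis applies to it. Doing this $k'$ times leaves $\psi^i(ps^kq)=\psi^{i+1}(t)$. ∎

Under $\varphi$, the order of the two types no longer matters.

**Lemma 9** *Let $z$ be a word that begins with $s$ and does not contain $\tau$. Then $\varphi^k(z)\Rightarrow_{T^k}\varphi^k(s)$ for all $k\ge0$.*

**Proof** By transitivity, it is enough to treat $z=st$ for each $k$. Let $U=\psi^h(\tau-1)$. Two applications of Lemma 8 give

$$\varphi(st)=\psi^h(s)\,U\,\psi^h(t)\,U\ \Rightarrow_{RT}\ \psi^h(s)\,U\,U\ \Rightarrow_{RT}\ \varphi(s). \tag{3}$$

The case $k=0$ is trivial. Assume the result for $k$, and mark fewer than $T^{k+1}$ positions of $\varphi^k(\varphi(st))$. Give each letter of $\varphi(st)$ a load, equal to the number of marks in its image under $\varphi^k$.

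Divide $\varphi(st)$ into groups, starting from single letters and merging two adjacent groups whenever their total load is below $T^k$. At the end, any two adjacent groups have total load at least $T^k$. So there are at most $2T-1<RT$ groups.

By (3), some occurrence of $\varphi(s)$ as a subsequence of $\varphi(st)$ keeps the first letter of every group. Consider a maximal run of discarded letters, together with the kept letter just before it. They lie in one group of at least two letters, so their load is below $T^k$. By the induction hypothesis, their image shrinks to the image of the kept letter without losing a mark. Doing so for every run leaves $\varphi^k(\varphi(s))$. ∎

#### 4.1.3 Finding an Optimal Place Nearby

The *skeleton* is $\varphi^h(\tau)$. Replace each of its types $t<\tau$ by $H_t$, and each occurrence of $\tau$, independently, by $H_\tau$ or $H'_\tau$. Let $\mathcal F$ be the set of strings so obtained.

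The skeleton has $m=(2R)^{h^2}$ occurrences of $\tau$. So $\mathcal F$ consists of $2^m$ strings of a common length $N\le b\Lambda^h$. Define the integer $K=4b\Lambda^2(\Lambda/T)^h$. Since $\Lambda=2^{h^2+O(h)}$ and $\Lambda/T=2(2\tau)^hR^{\tau-1}=2^{O(h)}$, we get

$$m\ge2^{h^3},\qquad N\le2^{h^3+O(h^2)},\qquad K=2^{O(h^2)}. \tag{4}$$

We call a string *admissible* if it is a factor of a member of $\mathcal F$.

**Proposition 10** *Let $1\le t<\tau$ and $y\in\Sigma^*$. Let $x$ and $f$ be admissible, with $|f|\ge K(\kappa_t(y)+1)$. Then $f$ has a factor $x^*$ such that $g_t(x^*,y)\ge g_t(x,y)$.*

**Proof** Let $\eta$ be the morphism that sends each type $s<\tau$ to $H_s$. Put $j=\kappa_t(y)$, and let $k\ge1$ be the least integer with $T^k>j+2$.

- *Claim 1: $k<h$, and $\eta(\varphi^k(t))$ is a factor of $f$.* Let $k'=\min(k,h)$. As $T^{k-1}\le2(j+1)$, we have
$$|f|\ge 2b\Lambda^2(\Lambda/T)^{k'-1}T^{k'-1}=2b\Lambda^{k'+1}.$$
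But $|f|\le b\Lambda^h$, so $k=k'<h$. The skeleton is a concatenation of words $\varphi^{k+1}(s)$, each of which yields at most $b\Lambda^{k+1}$ letters. So $f$ covers one of them entirely. Since $t$ occurs in $\varphi(s)$, this word contains $\varphi^k(t)$, which has no occurrence of $\tau$.

- *Claim 2: $x$ $t$-reduces to a factor $x'$ of $\eta(\varphi^h(t))$.* Say that a word is *lowered* when some of its types greater than $t$ are replaced by $t$. For $s>t$, the word $\psi(t)$ is a lowering of $\psi(s)$. Hence $\psi$ preserves lowering, and so does $\varphi$. Therefore $\varphi^h(t)$ is a lowering of the skeleton. By Lemma 6(2), every member of $\mathcal F$ $t$-reduces to $\eta(\varphi^h(t))$. Reductions act letter by letter, so they send factors to factors.

By (2), $g_t(x',y)\ge g_t(x,y)$. If $x'=\lambda$, take $x^*=\lambda$. Otherwise, cut $x'=x_1\cdots x_\ell$ at the boundaries of the blocks, so that only $x_1$ and $x_\ell$ may be incomplete blocks. Choose $y=y_1\cdots y_\ell$ with $g_t(x',y)=\sum_ig_t(x_i,y_i)$.

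In $\varphi^h(t)$, mark the positions corresponding to $x_1$, to $x_\ell$, and to each $x_i$ such that $y_i$ has rank greater than $t$. There are at most $j+2<T^k$ marks. An unmarked $x_i$ is a whole block, and its $y_i$ has some rank $s\le t$. Proposition 2(3) and Lemma 6(3) then give

$$g_t(x_i,y_i)\le\rho\,(|x_i|_{S_s}-|x_i|_{S_t})\le0.$$

By Lemma 9 with $z=\varphi^{h-k}(t)$, deleting some unmarked positions turns $\varphi^h(t)$ into $\varphi^k(t)$. Let $x^*$ be what remains of $x'$ when the corresponding blocks are deleted. It is a factor of $\eta(\varphi^k(t))$, hence of $f$. In the sum of the gains, we have only replaced nonpositive terms by $g_t(\lambda,y_i)=0$. So $g_t(x^*,y)\ge g_t(x',y)$. ∎

#### 4.1.4 Elastic Strings

Fix $1\le t\le\tau$ and write $g=g_t$.

**Definition 11 (Elastic String)** *Let $0\le A\le B$ be integers. A string $w$ is $[A,B]$-elastic if it has a proper subsequence $w^-$ with the following property. For all admissible $x$ and $x'$ with $|x|\le B$,*

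$$g(x,w^-)\ge g(x',w)\quad\text{whenever $x'$ is a factor of $x$ or $|x|\ge A$.}$$

Taking $x'=x$ shows that $w^-$ can replace $w$ against every admissible string of length at most $B$.

Here is the basic example. Suppose that $w$ has rank $t$ and has $\alpha\ge1$ disjoint factors of rank $t$. Delete any letter to get $w^-$. At least $\alpha-1$ of these factors survive, so Proposition 2(3) gives $g(x,w^-)\ge0\ge g(x',w)$ when $|x|\le\alpha-1$. Thus $w$ is $[0,\alpha-1]$-elastic.

Two elastic strings can be joined across an arbitrary string, at a price.

**Lemma 12** *Assume $t<\tau$. Let $w$ be $[A,B]$-elastic, let $w'$ be $[A',B']$-elastic, and let $y\in\Sigma^*$. If $D$ is an integer with*

$$K(\kappa_t(y)+1)\le D\le\min(B-A,\,B'-A'),$$

*then $wyw'$ is $[A+A'+D,\ B+B'-D]$-elastic.*

**Proof** We use the subsequence $w^-y\,w'^-$. Let $x$ and $x'$ be admissible, with $|x|\le B+B'-D$. Write $x'=x_1x_2x_3$ so that

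$$g(x',wyw')=g(x_1,w)+g(x_2,y)+g(x_3,w').$$

In each case of Definition 11, it is enough to find a factorization $x=X_1X_2X_3$ such that:

- (a) $|X_1|\le B$, and either $x_1$ is a factor of $X_1$ or $|X_1|\ge A$;
- (b) $g(X_2,y)\ge g(x_2,y)$;
- (c) $|X_3|\le B'$, and either $x_3$ is a factor of $X_3$ or $|X_3|\ge A'$.

By Proposition 10, any $D$ consecutive letters of $x$ contain an $X_2$ satisfying (b).

Suppose first that $|x|\ge A+A'+D$. Then $|x|=\ell+D+\ell'$ for some integers $\ell\in[A,B-D]$ and $\ell'\in[A',B'-D]$. Choose $X_2$ within positions $\ell+1,\dots,\ell+D$. We get $|X_1|\in[A,B]$ and $|X_3|\in[A',B']$.

Suppose now that $x=px'q$. If $|px_1|\le B$ and $|x_3q|\le B'$, take $X_1=px_1$, $X_2=x_2$ and $X_3=x_3q$. If $|px_1|>B$, choose $X_2$ within positions $B-D+1,\dots,B$. Then $A\le B-D\le|X_1|\le B$. Moreover, $X_3$ contains $x_3$ and has length at most $|x|-(B-D)\le B'$. The case $|x_3q|>B'$ is symmetric. ∎

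### 4.2 One Short Subsequence for All the Centres

**Theorem 13** *There is an integer $C$, depending only on $\sigma$, such that $L=2^{h^3+Ch^2}$ satisfies $L\ge N$ and has the following property. Every $v\in\Sigma^*$ has a subsequence $u$ of length at most $L$ such that*

$$c(o,u)=c(o,v)\quad\text{for all }o\in\mathcal F.$$

**Proof** Let $u$ be a shortest subsequence of $v$ satisfying these equalities. Fix $1\le t\le\tau$. We bound $\kappa_{t-1}(u)$ in terms of $\kappa_t(u)$.

First, no factor $w$ of $u$ is $[A,B]$-elastic with $B\ge N$. Otherwise, $c(x,w^-)\le c(x,w)$ would hold for every admissible $x$. By Proposition 2(1), replacing $w$ by $w^-$ would not increase $c(o,u)$ for any $o\in\mathcal F$. By Proposition 2(2), it would not decrease it. This contradicts the choice of $u$.

Next, repeatedly cut off from $u$ the shortest prefix of rank greater than $t$. This gives

$$u=w_1a_1w_2a_2\cdots a_{k-1}w_k,\qquad k\le\kappa_t(u)+1,$$

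where the $a_i$ are letters and each $w_i$ has rank at most $t$. Put $\alpha_i=\kappa_{t-1}(w_i)$. A nonempty factor of $u$ either contains one of the positions $a_i$ or lies inside some $w_i$. Hence

$$\kappa_{t-1}(u)\le k-1+\sum_{i=1}^k\alpha_i. \tag{5}$$

For an interval $I=\{i,\dots,j\}$, let $e(I)$ be the largest value of $B-A+1$ such that $w_ia_i\cdots a_{j-1}w_j$ has an $[A,B]$-elastic factor. Put $e(I)=0$ if there is no such factor. We have just seen that $e(I)\le N$. The example following Definition 11 gives $e(\{i\})\ge\alpha_i$.

We claim that if $I$ is split into two nonempty intervals $I_1$ and $I_2$, then

$$e(I)\ge e(I_1)+e(I_2)-3K|I|. \tag{6}$$

Here $k\ge2$, so $t<\tau$. Put $D=K|I|$. If $e(I_1)$ or $e(I_2)$ is at most $D$, then (6) follows from $e(I)\ge\max(e(I_1),e(I_2))$. Otherwise, take elastic factors attaining these two values, and let $y$ be the part of $u$ between them. Every factor of $y$ of rank greater than $t$ contains one of the positions $a_i$, so $\kappa_t(y)\le|I|-1$. Lemma 12 applies and gives $e(I)\ge e(I_1)+e(I_2)-2D-1$, which proves (6).

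Now halve $\{1,\dots,k\}$ repeatedly until only singletons remain. There are $\lceil\log k\rceil$ levels, and (6) loses at most $3Kk$ on each. Therefore

$$\sum_{i=1}^k\alpha_i\le N+3Kk\lceil\log k\rceil.$$

Put $k_t=\kappa_t(u)+1$. With (5), we obtain

$$k_\tau=1,\qquad k_{t-1}\le N+k_t\bigl(1+3K\lceil\log k_t\rceil\bigr).$$

The number $\tau$ of steps is a constant. By (4) and downward induction, every $k_t$ is at most $2^{h^3+O(h^2)}$. Since $|u|=k_0-1$, the theorem follows. ∎

## 5. Learning with the Standard Edit Distance

To obtain centres of any length $n\ge N$, we append $p=0^{n-N}$ to the members of $\mathcal F$. We first check, for any $0<\rho\le1$, that this padding leaves few cases to consider.

Fix a query $v$. For each value $\gamma$ that $c(p,\cdot)$ takes on the suffixes of $v$, write $v=v_\gamma v'_\gamma$, where $v'_\gamma$ is the shortest suffix with that value. Let $u_\gamma$ be a subsequence of $v_\gamma$ given by Theorem 13. None of these strings depends on $o$.

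**Lemma 14** *For every $o\in\mathcal F$, there is such a value $\gamma$ with*

$$c(op,v)=c(o,u_\gamma)+\gamma\qquad\text{and}\qquad c(p,v)\le\gamma\le c(p,v)+2N.$$

**Proof** Choose $v=v'v''$ with $c(op,v)=c(o,v')+c(p,v'')$, and let $\gamma=c(p,v'')$. Since $v'$ is a prefix of $v_\gamma$,

$$c(op,v)\le c(o,v_\gamma)+\gamma\le c(o,v')+\gamma=c(op,v).$$

As $c(o,u_\gamma)=c(o,v_\gamma)$, the equality follows. Finally, $c(p,v)\le\gamma\le c(op,v)\le c(o,\lambda)+c(p,v)=2N+c(p,v)$. ∎

In the rest of this section, $\rho=1$ and $\varepsilon=0$.

### 5.1 Faced with a Reticent Oracle

**Theorem 15** *Fix an alphabet with at least two letters, and let $\mu=\min(n,r)$. For all sufficiently large $\mu$,*

$$Q_{1,0}(n,r)\ \ge\ \mu\cdot2^{-O((\log\mu)^{2/3})}.$$

*In particular, identifying the very good balls with centres of length $n$ requires $n^{1-o(1)}$ correction queries in the worst case.*

**Proof** Take the largest $h$ such that $L\le\mu$. Then $h^3\le\log\mu<(h+1)^3+C(h+1)^2$, so

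$$m\ge2^{h^3}\ge\mu\cdot2^{-O((\log\mu)^{2/3})}. \tag{7}$$

The targets are the balls $B_r(op)$ with $o\in\mathcal F$. Fix a query $v$. For each $\gamma$, fix a derivation from $u_\gamma p$ to $v$ that first inserts the missing letters of $v_\gamma$ and then optimally rewrites $p$ into $v'_\gamma$. Its number of steps is

$$\ell_\gamma=|v_\gamma|-|u_\gamma|+d(p,v'_\gamma).$$

Let $o\in\mathcal F$ be such that $v\notin B_r(op)$. Take $\gamma$ from Lemma 14 and put $\delta=d(o,u_\gamma)$, so that $\delta\le L\le r$. In terms of distances, the equality of the lemma reads $d(op,v)=\delta+\ell_\gamma$. Hence $0\le r-\delta<\ell_\gamma$.

Let $w$ be the string reached after $r-\delta$ steps of the fixed derivation. Then

$$d(op,w)\le r\qquad\text{and}\qquad d(w,v)\le\ell_\gamma-(r-\delta)=d(op,v)-r.$$

By (1), $w$ is a correction of $v$. It depends on $o$ only through $\gamma$ and $\delta$. Counting YES, at most $\beta=(2N+1)(L+1)+1$ answers thus serve all the targets. As $\log\beta=O(\log\mu)$, Lemma 4 and (7) give the result. ∎

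### 5.2 A Learner that Nearly Meets the Bound

When $r$ is proportional to $n$, the algorithm of Becerra-Bonache et al. already matches Theorem 15 up to a factor $n^{o(1)}$. For other radii, we combine two of their results with a prefix test.

- Their Lemma 10 gives $d(o,v)=r+d(w,v)$ for every correction $w$ of $v$.
- By their Propositions 12 and 14, every correction of $(01\cdots(\sigma-1))^{n+r}$ is a supersequence of $o$ of length $n+r$.

The test uses queries that end with a long run, a device also used by Hu et al. (2026).

**Proposition 16** *Over a fixed alphabet, given $n\ge2$ and $r\ge1$, a deterministic Learner finds the centre with $O(\min(n,r\log n))$ queries.*

**Proof** Put $M=n+r+1$. A query $v$ of length at least $M$ is outside the ball, so its correction reveals $c(o,v)$. We claim that a nonempty string $z$ of length at most $n$ is a prefix of $o$ if and only if

$$c(o,a^M)-c(o,za^M)=|z|-|z|_a\qquad\text{for }a=0\text{ and }a=1.$$

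We have $c(o,a^M)=n-|o|_a$, and an alignment with $za^M$ matches at most $|z|-|z|_a$ letters of $o$ other than $a$. So the equality for $a$ holds exactly when some alignment deletes nothing, matches every $a$ of $o$, and matches every letter of $z$ other than $a$. Such an alignment exists if $z$ is a prefix of $o$.

Conversely, suppose that it exists for both values of $a$. Let $z_a$ be the prefix of $o$ paired with positions of $z$, and let $z'$ be the prefix of $o$ of length $|z|$. For every letter $e\ne a$, we have $|z'|_e\ge|z_a|_e\ge|z|_e$. The two values of $a$ cover all the letters, and $|z'|=|z|$, so these inequalities are equalities. Hence every letter of $z_a$ is matched, so $z_a\preceq z$, and $z'$ is $z_a$ followed by $a$'s. Choosing $a$ different from the last letter of $z'$ gives $z'=z_a\preceq z$. Thus $z'=z$.

With this test, the Learner can find $o$ letter by letter in $O(n)$ queries. Alternatively, he obtains a supersequence $w$ of length $n+r$ and finds the longest common prefix of $w$ and $o$ by binary search. If this prefix is not all of $o$, he deletes the next letter of $w$, which leaves a supersequence, and repeats. There are at most $r$ deletions, so this takes $O(r\log n)$ queries. ∎

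If $n$ and $r$ are unknown, the first stage of their algorithm finds them with $O(\log(n+r))$ further queries. Together, Theorem 15 and Proposition 16 determine the exponent for every polynomial radius: for fixed $\theta>0$,

$$Q_{1,0}\bigl(n,\lceil n^\theta\rceil\bigr)=n^{\min(\theta,1)+o(1)}.$$

## 6. Learning with a Weighted Edit Distance

When $\rho$ is irrational, a derivation of integer weight contains no substitution. So an exact Oracle who has to answer at distance exactly $r$ from the centre cannot overwrite any of its letters. This is what the logarithmic algorithm exploits. We now show that with a rational weight, or with any tolerance, she needs to give up only a bounded number of substitutions.

**Theorem 17** *Fix an alphabet with at least two letters, a weight $0<\rho<1$ and a tolerance $0\le\varepsilon<1$. If $\rho$ is rational or $\varepsilon>0$, then for all sufficiently large $n$,*

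$$n\cdot2^{-O((\log n)^{2/3})}\ \le\ Q_{\rho,\varepsilon}(n,n)\ \le\ 4n+1.$$

**Proof** There is an integer $q\ge1$ such that, for every $s\in\mathbb N$, some integer $0\le k\le\min(s,q)$ satisfies

$$\delta:=\lceil\rho(s-k)\rceil-\rho(s-k)\le\varepsilon. \tag{8}$$

If $\rho$ is rational, take its denominator for $q$ and let $k=s\bmod q$. Otherwise, the multiples of $\rho$ are dense modulo 1, and we choose $q$ so that $0,\rho,\dots,q\rho$ meet every arc of length $\varepsilon$. This provides $k$ when $s\ge q$, and for $s<q$ we take $k=s$.

Take the largest $h$ such that $L\le(1-\rho)n$, and consider the targets $B_n(op)$ with $o\in\mathcal F$. As in (7), $m\ge n\cdot2^{-O((\log n)^{2/3})}$. By Lemma 4, it is enough to show that for each query $v$, a set of $n^{O(1)}$ answers serves all these targets. The answer YES serves those that contain $v$. The others are of two kinds.

*Targets with $n<d(op,v)\le n+q$.* If there is one, then $|v|\le2n+q$. Follow an optimal derivation from $op$ to $v$ for as long as its weight stays at most $n$. This gives a string of the ball at distance less than $q+1$ from $v$. So an exact correction is at most $(q+1)/\rho$ operations away from $v$, and there are only $n^{O(1)}$ such strings.

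*Targets with $d(op,v)>n+q$.* If there is one, then $|v|>n$. For each $\gamma$, select the positions of an occurrence of $u_\gamma$ in $v_\gamma$. Also select the positions of $v'_\gamma$ that are paired in a fixed optimal alignment with $p$. If fewer than $n$ positions are selected, add arbitrary ones to reach $n$. We get a subsequence $w_0$ of $v$ with $n\le|w_0|\le n+L$. Fix a chain $w_0\preceq w_1\preceq\cdots$ that ends at $v$ and adds one letter at a time. It depends only on $v$ and $\gamma$.

Given the target, take $\gamma$ from Lemma 14. Then $c(op,w_0)\le c(o,u_\gamma)+\gamma=c(op,v)$, so the excess is constant along the chain. With $d_0=d(op,w_0)$, this means

$$d(op,w_j)=d_0+j\qquad\text{and}\qquad d(w_j,v)=d(op,v)-d_0-j.$$

At most $n$ substitutions and $L$ insertions turn $op$ into $w_0$, so $d_0\le\rho n+L\le n$.

Take an optimal alignment of $op$ with $w_0$, and let $s$ be its number of substitutions. Choose $k$ and $\delta$ as in (8), and put

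$$j=n-\delta+\rho k-d_0.$$

This is an integer, because $d_0-\rho s$ is one. It exceeds $-1$, so $j\ge0$. Also, $d_0+j\le n+q<d(op,v)$, so $w_j$ exists and has length at most $2n+q$.

Extend the alignment to $w_j$ by insertions, and restore the letters of the centre at $k$ of the substituted positions. The resulting string $w$ satisfies

$$d(op,w)\le d_0+j-\rho k=n-\delta$$

and

$$d(w,v)\le\rho k+d(w_j,v)=d(op,v)-n+\delta.$$

By (1), it is an $\varepsilon$-correction. It is determined by $\gamma$, by $j\le n+q$, and by at most $q$ substitutions in $w_j$. By Definition 1, $\gamma$ takes at most $(n+1)^2$ values. So there are $n^{O(1)}$ possibilities for $w$, and the lower bound is proved.

For the upper bound, we adapt the method of Becerra-Bonache et al. Let $B_n(o)$ be any target with $|o|=n$. Its strings have length at most $2n$, and a string of length $2n$ belongs to it exactly when it contains $o$ as a subsequence.

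Submit $v=(01\cdots(\sigma-1))^{2n}$. The string $o0^n$ of the ball is at distance $|v|-2n$ from $v$, and every shorter string is farther by at least 1. Since $\varepsilon<1$, the answer $w$ has length $2n$ and contains $o$.

For $|z|\le2n$, we have $o\preceq z$ if and only if both $0^{2n-|z|}z$ and $1^{2n-|z|}z$ are in the ball, since one of these two letters does not begin $o$. The Learner tries once to delete each letter of $w$, and keeps the deletion if $o$ remains a subsequence. After $4n$ queries, he holds a supersequence of $o$ from which no letter can be removed, which is $o$ itself. ∎

With Theorem 24 of Becerra-Bonache et al., we obtain a dichotomy. For a fixed alphabet of at least three letters and fixed $0<\rho<1$, the number $Q_{\rho,\varepsilon}(n,n)$ is as follows.

| | $\varepsilon=0$ | fixed $0<\varepsilon<1$ |
|---|---|---|
| $\rho$ irrational | $O(\log n)$ | $n^{1-o(1)}$ |
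| $\rho$ rational | $n^{1-o(1)}$ | $n^{1-o(1)}$ |

## 7. Discussion and Conclusion

We have exhibited $2^{n^{1-o(1)}}$ very good balls for which the Oracle can answer every query while disclosing only $O(\log n)$ bits. Hence, for the standard distance, the linear bound of Becerra-Bonache et al. cannot be improved by any power of $n$. Their logarithmic bound extends neither to rational weights nor to an Oracle with a fixed positive tolerance.

A first question concerns the remaining factor $2^{O((\log n)^{2/3})}$. It comes mainly from the skeleton, and we do not know whether it can be made polylogarithmic.

A second question concerns the alphabet. Our blocks handle its subsets one at a time, so the constants grow very quickly with its size. The results are asymptotic, and they do not cover alphabets that grow with $n$.

Finally, both our centres and our Oracle's choices among corrections are adversarial. The lower bounds do not apply to an Oracle who draws a closest correction uniformly at random, and it would be interesting to know how many queries are needed against her.
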